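# Distributed Hypothesis Testing with Privacy Constraints: A Strong Converse from One Sample Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed testing against independence when the transmitter sees only the output of a memoryless privacy mechanism. Gilani, Belhadj Amor, Salehkalaibar and Tan characterized the optimal type-II error exponent of this problem, with a strong converse. We give a short elementary proof of their characterization. Markov's and Chebyshev's inequalities select one sample path, and along that path the time index alone serves as the auxiliary random variable. Its Markov chain holds exactly. No blowing-up lemma, reverse hypercontractivity, variational formula or asymptotic Markov chain is needed. For a fixed mechanism, the same argument gives a converse with an $O(\sqrt n)$ remainder. Finally, an example shows that a side claim of the original statement, on the size of the mechanism's output alphabet, is false.

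**Index Terms:** Hypothesis testing, Privacy, Testing against independence, Strong converse, Posterior distributions.

## I. Introduction

In distributed hypothesis testing, a sensor describes its data to a receiver over a link of limited rate. The receiver holds side information and must choose between two joint distributions. One seeks the fastest exponential decay of the type-II error probability when the type-I error probability is at most $\epsilon$. A *strong converse* states that this exponent is the same for all $\epsilon<1$.

Ahlswede and Csiszár [1] found the exponent for testing against independence and proved the strong converse. Gilani, Belhadj Amor, Salehkalaibar and Tan [2] placed a privacy mechanism in front of the transmitter and limited the mutual information between its input and output. Their main result [2, Theorem 2] determines the exponent for memoryless mechanisms and every $\epsilon\in[0,1)$. This is the result that we reprove.

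### A. Earlier Proofs of the Strong Converse

The converse in [2] restricts the source to part of a type class and invokes an image-size lemma [3], which rests on the blowing-up method. For the problem without privacy, Liu, van Handel and Verdú [4] replaced blowing-up by reverse hypercontractivity and obtained an $O(\sqrt n)$ remainder.

Simpler proofs condition the source on a correct decision. Conditioning destroys both the independence of the samples and the Markov chain linking the message, the transmitter's observation and the side information. Tyagi and Watanabe [5] compensate with penalty terms and a variational formula. Zhou and Cao [6] used their method to reprove [2, Theorem 2] and extend it to noisy channels.

The simplest earlier proof of the underlying strong converse known to us is that of Hamad, Wigger and Sarkiss [7], who treat several hops without privacy. Even for one hop, it restricts to typical accepted sequences and single-letterizes three quantities under the conditioned law: the rate, the exponent and the defect in the Markov chain. The defect is then shown to vanish in the limit.

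### B. Description of our Proof

We keep the null distribution as it is. Let $p_t$ be the posterior of the transmitter's $t$-th symbol given the message and its earlier symbols. Markov's inequality compares the rate and the exponent with two sums of log-likelihood ratios built from $p_1,\dots,p_n$. Chebyshev's inequality replaces each summand by its conditional mean, which is a divergence.

These estimates hold with probability tending to one. Since $\epsilon<1$, they hold at some outcome that the receiver accepts. Freezing that outcome leaves $n$ fixed pmfs, and their uniform mixture is the required single-letter distribution. There is thus no multi-letter entropy to single-letterize and no Markov chain to restore. Of the steps of [7], only the closing compactness argument remains.

Several ingredients come from earlier work. Conditioning on the message and the past is the classical weak-converse choice [8], and viewing an auxiliary variable as a mixture of posteriors follows Witsenhausen and Wyner [9]. Applying Chebyshev's inequality to log-likelihood ratios is Wolfowitz's method [10]. Oohama [11] uses information-spectrum bounds with similar sequential ratios, followed by a recursion on exponential moments.

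Closest in technique is Zhou's second-order analysis of the Wyner–Ziv problem [12]. It combines a posterior decomposition with a Gaussian approximation for martingales, and it cites a second-order converse of Cao for the Wyner–Ahlswede–Körner problem. Our contribution is the short route through one frozen path, which needs no analysis of optimal test channels and no regularity assumption on the source. The coding scheme is standard rejection sampling, as in [13].

### C. Main Contributions

- The optimal exponent and the strong converse are proved by elementary means (Theorem 1 in Section III-A). The proof covers stochastic encoders and mechanisms that vary with the blocklength.
- An explicit example shows that an optimal mechanism may need more outputs than inputs (Proposition 1 in Section III-C).
- For a fixed mechanism, the $O(\sqrt n)$ remainder of [4] is recovered without reverse hypercontractivity (Corollary 1 in Section III-D).

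### D. Notation

Logarithms have base $2$. We write $D(P\|Q)$ for the Kullback–Leibler divergence and $|P-Q|$ for the total variation distance. For a pmf $p$ and a channel $W$, let $pW(y)=\sum_z p(z)W(y|z)$. The sanitized symbol, called $\hat X$ in [2], is denoted by $Z$.

### E. Organization

Section II defines the problem. Section III contains the results and the coding scheme, and Section IV concludes. Theorem 1 is proved in Appendix A. Appendices B and C prove the two supplementary results.

## II. System Model

Fix finite alphabets $\mathcal X,\mathcal Y,\mathcal Z$ and a pmf $P_{XY}$. After deleting unused symbols, we may assume $P_Y>0$. The pairs $(X_t,Y_t)$, $1\le t\le n$, are i.i.d. with law

$$
\mathcal H=0:\ P_{XY},\qquad\qquad \mathcal H=1:\ P_XP_Y .
$$

The *observer* passes each $X_t$ independently through a mechanism $P_{Z|X}$, which may depend on $n$. The *transmitter* maps the resulting $Z^n$, possibly at random, to a message $M\in\mathcal M=\{0,\dots,\lfloor 2^{nR}\rfloor\}$. The *receiver* accepts $\mathcal H=0$ when $(M,Y^n)$ lies in a set $\mathcal A_n\subseteq\mathcal M\times\mathcal Y^n$.

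Let $P_Z$ and $W=P_{Y|Z}$ be induced by $P_{Z|X}P_{XY}$. Conditional pmfs given events of probability zero are chosen arbitrarily. Under $\mathcal H=0$,

$$
P(m,z^n,y^n)=P_{M|Z^n}(m|z^n)\prod_{t=1}^n P_Z(z_t)W(y_t|z_t). \tag{1}
$$

Under $\mathcal H=1$, the message has the same marginal $P_M$ and is independent of $Y^n$. The error probabilities are therefore

$$
\alpha_n=1-P_{MY^n}(\mathcal A_n),\qquad 
\beta_n=\sum_{(m,y^n)\in\mathcal A_n}P_M(m)P_Y^n(y^n).
$$

The leakage is $T_n=\frac1n I(X^n;Z^n)=I(X;Z)$.

**Definition 1.** Let $\epsilon\in[0,1)$ and $R,L\ge0$. An exponent $\theta$ is *$(\epsilon,R,L)$-achievable* if some sequence of mechanisms, encoders and acceptance sets satisfies

$$
\limsup_{n\to\infty}\alpha_n\le\epsilon,\qquad
\liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge\theta,\qquad
\limsup_{n\to\infty}T_n\le L .
$$

The supremum of these exponents is denoted by $\theta^*_\epsilon(R,L)$.

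## III. Testing Against Independence with a Memoryless Privacy Mechanism

### A. Optimal Error Exponent

**Theorem 1** (Theorem 2 in [2]). *For all $\epsilon\in[0,1)$ and $R,L\ge0$,*

$$
\theta_\epsilon^*(R,L)=\max_{\substack{P_{U|Z},\,P_{Z|X}:\\ I(U;Z)\le R,\ I(X;Z)\le L}} I(U;Y), \tag{2}
$$

*where the joint law is $P_{U|Z}P_{Z|X}P_{XY}$. The maximum is attained with $|\mathcal U|\le|\mathcal Z|+1$.*

*Proof:* Section III-B describes the scheme. Appendix A contains its analysis and the converse. ∎

**Remark 1.** The theorem holds for every finite $\mathcal Z$, including $\mathcal Z=\mathcal X$. If the designer may also choose $\mathcal Z$, one takes the supremum over $\mathcal Z$ on both sides of (2). The statement in [2] adds that $|\mathcal Z|\le|\mathcal X|$ loses nothing. This is the only clause we omit, and Section III-C shows that it is false.

### B. Coding Scheme

Fix $P_{Z|X}$ and $P_{U|Z}$ with $I(X;Z)\le L$ and $I(U;Z)<R$. Choose $0<\mu<R-I(U;Z)$, and set $N=\lfloor2^{nR}\rfloor$ and $\gamma=2^{-n(R-\mu)}$. Define

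$$
\imath(u^n;z^n)=\sum_t\log\frac{P_{U|Z}(u_t|z_t)}{P_U(u_t)},\qquad
\jmath(u^n;y^n)=\sum_t\log\frac{P_{Y|U}(y_t|u_t)}{P_Y(y_t)} .
$$

*Codebook Generation:* Draw $U^n(1),\dots,U^n(N)$ independently from $P_U^n$.

*Observer:* Apply $P_{Z|X}$ to each source symbol.

*Transmitter:* Examine $m=1,\dots,N$ in order. Stop at $m$ with probability $\gamma\,2^{\imath(u^n(m);z^n)}$ if this number is at most one, and skip $m$ if it exceeds one. Send the index at which the search stops, or $0$ if it never stops.

*Receiver:* Accept $\mathcal H=0$ exactly when $m\ne0$ and $\jmath(u^n(m);y^n)\ge n(I(U;Y)-\mu)$.

### C. Quaternary Example

For large $R$, (2) is an information bottleneck problem. Benger, Asoodeh and Chen [14] showed that such problems can require $|\mathcal X|+1$ output symbols. The following instance can be checked by hand.

Let $X=(S_1,S_2)$ consist of two independent fair bits, and put $S_3=S_1\oplus S_2$. Let $Y=(J,S_J)$, where $J$ is uniform on $\{1,2,3\}$ and independent of $X$.

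**Proposition 1.** *For this source, $\theta^*_\epsilon(2,1)=\frac12$ if $|\mathcal Z|=5$, whereas $\theta^*_\epsilon(2,1)<\frac12$ if $|\mathcal Z|\le|\mathcal X|=4$.*

*Proof:* See Appendix B. ∎

### D. Second-Order Bound

**Corollary 1.** *Fix $\epsilon\in[0,1)$, $R,L\ge 0$ and a mechanism with $I(X;Z)\le L$. Uniformly over all encoders and acceptance sets with $\alpha_n\le\epsilon$,*

$$
\log\frac1{\beta_n}\le n\,\theta^*_\epsilon(R,L)+O(\sqrt n).
$$

*Proof:* See Appendix C. ∎

## IV. Summary and Discussion

We have given an elementary proof of the optimal exponent for testing against independence under rate and privacy constraints. The type-I constraint enters the converse only once, to guarantee that an accepted outcome survives the removal of events of vanishing probability. This explains why the value of $\epsilon<1$ does not affect the exponent.

Proposition 1 leaves a question that we do not settle: does some output alphabet of size bounded in terms of $|\mathcal X|$ and $|\mathcal Y|$ suffice for all $(R,L)$?

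## Appendix A: Proof of Theorem 1

***Cardinality Bound:*** The Fenchel–Carathéodory theorem [15, Appendix A] states that a point in the convex hull of a connected compact subset of $\mathbb R^d$ is a convex combination of at most $d$ of its points. Apply it to the image of the simplex of pmfs on $\mathcal Z=\{1,\dots,k\}$ under

$$
p\mapsto\big(p(1),\dots,p(k-1),H(p),H(pW)\big)\in\mathbb R^{k+1}.
$$

It follows that any law $P_UP_{Z|U}W$ can be replaced by one of the same form with $|\mathcal U|\le|\mathcal Z|+1$, keeping the $Z$-marginal, $I(U;Z)$ and $I(U;Y)$ unchanged. The maximum in (2) is then attained by compactness.

***Achievability:*** Consider the scheme of Section III-B. Every codeword satisfies $\sum_{y^n}P_Y^n(y^n)2^{\jmath(u^n;y^n)}=1$. Hence Markov's inequality gives $\beta_n\le2^{-n(I(U;Y)-\mu)}$ for every codebook.

Next, average over the codebook. Given $z^n$, the transmitter's trials are independent. Each one stops with codeword $u^n$ with probability

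$$
\gamma\,P_{U|Z}^n(u^n|z^n)\,\mathbf 1\{\imath(u^n;z^n)\le n(R-\mu)\}.
$$

In particular, each stops with probability at most $\gamma$, so trial $m$ is reached with probability at least $(1-\gamma)^{m-1}$. The sequence $Y^n$ is independent of the trials given $Z^n$. Summing over $m$ yields

$$
\mathbb E[1-\alpha_n]\ge\big(1-(1-\gamma)^N\big)\,
P_{UZY}^n\big[\imath\le n(R-\mu),\ \jmath\ge n(I(U;Y)-\mu)\big].
$$

The first factor tends to one because $\gamma N\to\infty$, and the second does so by the law of large numbers. Thus some sequence of codebooks has $\alpha_n\to0$. Letting $\mu\to0$ gives $\theta_\epsilon^*(R,L)\ge I(U;Y)$.

If $I(U;Z)=R>0$, erase $U$ independently with probability $\delta$. This multiplies $I(U;Z)$ and $I(U;Y)$ by $1-\delta$, so we can apply the above and let $\delta\to0$. If $R=0$, the right side of (2) is zero by data processing, and always accepting achieves it.

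***Converse:*** The following lemma extracts the sample path. Let $c=4|\mathcal Z|+4|\mathcal Y|+2$.

**Lemma 1.** *Consider any mechanism, encoder and acceptance set at blocklength $n$. Let $\mu>0$ satisfy*

$$
\alpha_n+2\cdot2^{-n\mu}+\frac{c}{n\mu^2}<1. \tag{3}
$$

*Then there are pmfs $p_1,\dots,p_n$ on the support of $P_Z$, with average $\bar p$, such that*

$$
\frac1n\sum_t D(p_t\|P_Z)\le\frac1n\log|\mathcal M|+2\mu, \tag{4}
$$

$$
\frac1n\sum_t D(p_tW\|P_Y)\ge\frac1n\log\frac1{\beta_n}-2\mu, \tag{5}
$$

$$
\max_z|\bar p(z)-P_Z(z)|\le2\mu. \tag{6}
$$

*Proof:* All probabilities are under $\mathcal H=0$. Note that $\alpha_n<1$ implies $\beta_n>0$. Define the random pmfs

$$
p_t(z)=\Pr[Z_t=z\mid M,Z^{t-1}],\qquad q_t=p_tW .
$$

Then (1) becomes

$$
P(m,z^n,y^n)=P_M(m)\prod_t p_t(z_t)W(y_t|z_t). \tag{7}
$$

So, given the past $F_t=(M,Z^{t-1},Y^{t-1})$, the symbol $Z_t$ has law $p_t$ and $Y_t$ has law $q_t$. Put

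$$
a_t=\log\frac{p_t(Z_t)}{P_Z(Z_t)},\qquad b_t=\log\frac{q_t(Y_t)}{P_Y(Y_t)} .
$$

*Step 1 (Markov).* By Bayes' rule,

$$
\mathbb E\big[2^{\sum_t a_t}\big]=\mathbb E\left[\frac{P_{M|Z^n}(M|Z^n)}{P_M(M)}\right]\le\mathbb E\left[\frac1{P_M(M)}\right]\le|\mathcal M| .
$$

By (7), with the convention $0/0=0$,

$$
\mathbb E\big[\mathbf 1_{\mathcal A_n}2^{-\sum_t b_t}\big]
=\sum_{(m,y^n)\in\mathcal A_n}P_M(m)P_Y^n(y^n)\sum_{z^n}\prod_t\frac{p_t(z_t)W(y_t|z_t)}{q_t(y_t)}\le\beta_n .
$$

For the last inequality, sum over $z_n,z_{n-1},\dots,z_1$ in that order. The $t$-th factor does not involve $z_{t+1},\dots,z_n$, and its sum over $z_t$ is at most one because $q_t=p_tW$.

Apply Markov's inequality to both expectations. Outside an event of probability at most $\alpha_n+2\cdot2^{-n\mu}$, the receiver accepts and

$$
\sum_t a_t\le\log|\mathcal M|+n\mu,\qquad \sum_t b_t\ge\log\frac1{\beta_n}-n\mu. \tag{8}
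$$

*Step 2 (Chebyshev).* If $\xi_t$ is a function of $(M,Z^t,Y^t)$, the differences $\xi_t-\mathbb E[\xi_t|F_t]$ are orthogonal, with second moments at most $\mathbb E\,\xi_t^2$. Therefore

$$
\Pr\left[\Big|\frac1n\sum_t\big(\xi_t-\mathbb E[\xi_t|F_t]\big)\Big|>\mu\right]\le\frac{\max_t\mathbb E\,\xi_t^2}{n\mu^2}. \tag{9}
$$

We use (9) for the following variables.

| $\xi_t$ | $\mathbb E[\xi_t\mid F_t]$ | Bound on $\mathbb E\,\xi_t^2$ |
|---|---|---|
| $a_t$ | $D(p_t\Vert P_Z)$ | $4\lvert\mathcal Z\rvert$ |
| $b_t$ | $D(q_t\Vert P_Y)$ | $4\lvert\mathcal Y\rvert$ |
| $\mathbf 1\{Z_t=z\}$, for each $z$ | $p_t(z)$ | $P_Z(z)$ |

The first bound follows from $a_t^2\le\log^2p_t(Z_t)+\log^2P_Z(Z_t)$ and $s\log^2s\le2$ on $[0,1]$. The second is proved in the same way.

Since $Z^n$ is i.i.d., Chebyshev's inequality also places $\frac1n\sum_t\mathbf 1\{Z_t=z\}$ within $\mu$ of $P_Z(z)$, except with probability at most $P_Z(z)/(n\mu^2)$. The exceptional events of this step have total probability at most $c/(n\mu^2)$.

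*Step 3 (One path).* By (3), some outcome of positive probability avoids all the exceptional events. Its posteriors $p_1,\dots,p_n$ satisfy (4) and (5), by (8) and the first two rows of the table. They satisfy (6) because $\bar p(z)$ and $P_Z(z)$ are both within $\mu$ of the frequency of $z$. ∎

Now let $\theta$ be $(\epsilon,R,L)$-achievable, and take $\mu=n^{-1/3}$. Since $\epsilon<1$, condition (3) holds for all large $n$. With the pmfs of Lemma 1, define

$$
\tilde P_n(u,z,y)=\frac1n\,p_u(z)\,W(y|z),\qquad u\in\{1,\dots,n\},
$$

and let $\tilde I_n$ denote mutual information under this law. The left sides of (4) and (5) equal, respectively,

$$
\tilde I_n(U;Z)+D(\bar p\|P_Z)\qquad\text{and}\qquad\tilde I_n(U;Y)+D(\bar pW\|P_Y).
$$

The first divergence is nonnegative. The second tends to zero, because $|\bar pW-P_Y|\le|\bar p-P_Z|\to0$ and $P_Y$ is fixed and positive. Hence

$$
\limsup_{n\to\infty}\tilde I_n(U;Z)\le R,\qquad\liminf_{n\to\infty}\tilde I_n(U;Y)\ge\theta. \tag{10}
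$$

By the cardinality bound, we may replace $\tilde P_n$ by a law $\bar p(z)K_n(u|z)W(y|z)$ with $|\mathcal U|=|\mathcal Z|+1$, without affecting (10). Let $P_{Z|X}^{(n)}$ be the mechanism at blocklength $n$. In total variation, the new law is within $|\bar p-P_Z|\to0$ of the $(U,Z,Y)$-marginal of $K_nP^{(n)}_{Z|X}P_{XY}$.

Choose a subsequence along which $K_n\to P_{U|Z}$ and $P_{Z|X}^{(n)}\to P_{Z|X}$. By (10), the leakage constraint and the continuity of mutual information on finite alphabets, the law $P_{U|Z}P_{Z|X}P_{XY}$ satisfies

$$
I(U;Z)\le R,\qquad I(X;Z)\le L,\qquad I(U;Y)\ge\theta .
$$

Thus $\theta$ is at most the right side of (2). ∎

## Appendix B: Proof of Proposition 1

Any two of $S_1,S_2,S_3$ are independent and determine $X$. So for $i\ne j$,

$$
I(Z;X)=I(Z;S_i)+I(Z;S_j)+I(S_i;S_j|Z).
$$

Since $I(Z;Y)=\frac13\sum_jI(Z;S_j)$, averaging over the three pairs gives

$$
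I(Z;X)=2I(Z;Y)+\frac13\sum_{i<j}I(S_i;S_j|Z). \tag{11}
$$

For $L=1$, this yields $I(U;Y)\le I(Z;Y)\le\frac12$. The five-output mechanism that erases $X$ with probability $\frac12$ attains this bound with $U=Z$. It has $I(X;Z)=1$ and $I(U;Z)=2$.

Conversely, suppose that a feasible pair attains $\frac12$. By (11), $I(X;Z)=1$, and the three bits are pairwise independent given any output $z$ of positive probability. The numbers $e_j=\mathbb E[(-1)^{S_j}|Z=z]$ therefore satisfy

$$
e_1e_2=e_3,\qquad e_1e_3=e_2,\qquad e_2e_3=e_1 .
$$

Either all three vanish or all three have absolute value one. Accordingly, $P_{X|Z=z}$ is uniform or a point mass.

Both kinds of posterior occur, since $H(X|Z)=1$. The uniform posteriors contribute equal mass to the four values of $X$, so the point masses must do so as well. Hence all four point masses occur, and $|\mathcal Z|\ge5$. As the maximum in (2) is attained, it is strictly below $\frac12$ when $|\mathcal Z|\le4$. ∎

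## Appendix C: Proof of Corollary 1

Apply Lemma 1 with $\mu=\sqrt{2c/(n(1-\epsilon))}$, which satisfies (3) for large $n$. Let $\rho$ be the smallest positive value of $P_Z$, and put $\delta=2\mu/\rho$. By (6),

$$
p_0=P_Z+\frac{P_Z-\bar p}{\delta}
$$

is a pmf on the support of $P_Z$.

Let $U$ equal $0$ with probability $\delta/(1+\delta)$ and be uniform on $\{1,\dots,n\}$ otherwise. Set $P_{Z|U=u}=p_u$. The $Z$-marginal is exactly $P_Z$, so this defines a test channel $P_{U|Z}$ for the given mechanism. Since $D(p_0\|P_Z)\le\log(1/\rho)$, inequalities (4) and (5) give

$$
I(U;Z)\le R+O(n^{-1/2}),\qquad (1+\delta)\,I(U;Y)\ge\frac1n\log\frac1{\beta_n}-2\mu .
$$

If $I(U;Z)>R$, erase $U$ with probability $1-R/I(U;Z)$. The result is feasible in (2). Because $I(U;Y)\le I(U;Z)$, the erasure lowers $I(U;Y)$ by at most $I(U;Z)-R$. In either case the original $U$ satisfies $I(U;Y)\le\theta^*_\epsilon(R,L)+O(n^{-1/2})$, and the claim follows. ∎

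## References

[1] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[2] A. Gilani, S. Belhadj Amor, S. Salehkalaibar, and V. Y. F. Tan, "Distributed hypothesis testing with privacy constraints," arXiv:1806.02015, 2018.

[3] C. Tian and J. Chen, "Successive refinement for hypothesis testing and lossless one-helper problem," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, 2008.

[4] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[5] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625, 2018.

[6] L. Zhou and D. Cao, "Privacy-utility tradeoff for hypothesis testing over a noisy channel," arXiv:2006.02869, 2020.

[7] M. Hamad, M. Wigger, and M. Sarkiss, "Strong converses using change of measure and asymptotic Markov chains," arXiv:2205.08910, 2022. See also arXiv:2301.06289.

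[8] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, no. 6, 1975.

[9] H. S. Witsenhausen and A. D. Wyner, "A conditional entropy bound for a pair of discrete random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 5, 1975.

[10] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[11] Y. Oohama, "Exponent function for one helper source coding problem at rates outside the rate region," arXiv:1504.05891, 2015.

[12] L. Zhou, "Exact second-order asymptotics for the discrete Wyner–Ziv problem," arXiv:2610.11998, 2026.

[13] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[14] E. Benger, S. Asoodeh, and J. Chen, "The cardinality bound on the information bottleneck representations is tight," arXiv:2305.07000, 2023.

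[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
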